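\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\mnpq}[4]{\langle #1,#2,#3\rangle=#4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rate--Distortion Analysis for Communication Costs of\\ Recursive Bilinear Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based communication bounds for fast matrix multiplication fix both the multiplications and the additions of an algorithm. We fix only the multiplications, each to be performed once, and allow arbitrary linear circuits around them. In this model we determine the exact communication exponent of the tensor powers of every irredundant bilinear algorithm, for every fast memory whose size is a fixed power of the problem size. The exponent is given by a rate--distortion function of the base case, and it is attained without increasing the asymptotic arithmetic cost. We also determine which exponents one program can attain for several memory sizes at once.

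Two consequences concern rectangular matrices. First, the tight bound for the usual computation graph of the Hopcroft--Kerr algorithm can be beaten by a polynomial factor. With $t$ levels and a fast memory of $M\le 18^{t/3}$ words, rearranging the additions lowers the cost from $\Theta(15^t/M^{0.232\ldots})$ to $O(15^t/M^{0.317\ldots})$. Second, for a hybrid of the Hopcroft--Kerr and classical algorithms, every cache-oblivious implementation in this model loses a polynomial factor at some memory size.
\end{abstract}

\section{Introduction}

Moving a word between levels of memory is more expensive than operating on it, so the running time of a matrix computation is often set by its \emph{communication}. For classical multiplication of $n\times n$ matrices with a fast memory of $M$ words, the optimal amount is $\Theta(n^3/\sqrt M)$ \cite{HK81,ITT04}.

For fast algorithms, tight bounds come from the study of the computational directed acyclic graph (CDAG). Ballard, Demmel, Holtz and Schwartz \cite{BDHS12} analyzed Strassen's algorithm by edge expansion. With Lipshitz \cite{BDHLS12}, they then treated rectangular algorithms. Suppose that a base case multiplies an $m\times n$ matrix by an $n\times p$ matrix with $q$ multiplications, that $n\le m,p$, and that its decoding graph is connected. They showed that the best ordering of the CDAG for $t$ levels moves $\Theta(q^t/M^{\log_{mp}q-1})$ words, which is the cost of ordinary recursion. They left open base cases with components of unequal sizes, and hybrids that mix base cases in an arbitrary order. Path routing later gave bounds that are tight for square and nearly square recursive steps \cite{SHS15,Scott15}. Other work allows recomputation in square algorithms \cite{BD17,DS19}.

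A fast algorithm, however, is specified by its multiplications. How their operands are formed and how their results are summed is left to the programmer, and each choice gives a different CDAG. Such choices are known to save constant factors \cite{KS20}. This paper asks what the least communication is over all of them, and determines its exponent.

\subsection{Rank and communication}

Solomonik, Demmel and Hoefler \cite{SDH21} introduced lower bounds that hold for every CDAG of a bilinear algorithm. The products computed during a short part of an execution must have low rank in each of the three coefficient matrices, so it suffices to bound the size of a low-rank set of products. Ju, Zhang and Solomonik \cite{JZS21} gave such bounds for tensor powers, and theirs is the work closest to ours. Their bounds match the CDAG bounds for Toom--Cook convolution. For Strassen's algorithm they do not, and the authors raise the possibility that a reordering of partial sums lowers the cost.

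We compute, up to subexponential factors, how many low-rank sets are needed to \emph{cover} all the products. We then show that a nearly optimal cover can be turned into a program. The lower bound starts from a slicing of Kronecker products similar to that of \cite{JZS21}. The resulting inequalities play the role that H\"older--Brascamp--Lieb inequalities play for loop nests \cite{CDKSY13}. From information theory we borrow the covering of type classes \cite{CK11}, successive refinement \cite{EC91,Rim94}, and antiblocking weights \cite{CKLMS90}. Our programs apply Kronecker products one factor at a time, as in Yates's method \cite{Yates37}.

\subsection{Recursive bilinear algorithms}\label{sec:bilinear}

Logarithms are to base 2, and $[q]=\{1,\dots,q\}$. A \emph{base case} is a triple of matrices $F_1,F_2,F_3$ over a field, where $F_i$ has $N_i$ rows and has columns $F_i(x)$, $x\in[q]$. On input vectors $a$ and $b$ it computes
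\begin{equation}\label{eq:bilinear}
m_x=\langle F_1(x),a\rangle\,\langle F_2(x),b\rangle,\qquad c=\sum_x m_xF_3(x).
\end{equation}
Put $N=\max_iN_i$. Throughout, base cases are \emph{irredundant}: the matrices have full row rank and no zero columns, and no two indices have parallel columns in all three matrices. We also assume $q>N$, since for $q=N$ the number of products is only the size of the data.

The algorithm with $t$ levels is (\ref{eq:bilinear}) for the Kronecker powers $F_i^{\otimes t}$. Its products are indexed by words $x\in[q]^t$, and $F_i(x)=F_i(x_1)\otimes\dots\otimes F_i(x_t)$. A matrix multiplication base case is written $\mnpq mnpq$ and has $(N_1,N_2,N_3)=(mn,np,mp)$. Constants in asymptotic notation may depend on the base case and on fixed parameters such as $\eps$.

We make no assumption on connectivity or on copied inputs. Hybrids are also covered, because permuting Kronecker factors only renames inputs, outputs and products. An algorithm that uses base cases $\mathcal A_1,\dots,\mathcal A_j$ on $k_1t,\dots,k_jt$ levels, in any order, is thus the $t$th power of $\bigotimes_i\mathcal A_i^{\otimes k_i}$.

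\subsection{Communication model}\label{sec:model}

An \emph{implementation} $\Pi$ is a straight-line program with values of three kinds: linear forms in $a$, linear forms in $b$, and linear forms in the symbols $m_x$. A \emph{linear step} takes a linear combination of two earlier values of the same kind. A \emph{multiplication} produces $m_x$ from its two factors in (\ref{eq:bilinear}). Each $m_x$ is produced by exactly one multiplication. Linear steps are unrestricted, so they may change bases, use cancellation, or recompute earlier values. The program must produce the coordinates of $c$ as forms in the $m_x$. This is the model of \cite{SDH21,JZS21}, with recomputation of linear combinations allowed.

The machine has a fast memory of $M\ge3$ words and an unbounded slow memory. Inputs start in slow memory and outputs end there. A step needs its operands and its result in fast memory. Let $W(\Pi,M)$ be the least number of loads and stores with which the steps of $\Pi$ can be executed in their given order. Let $W(t,M)$ be the minimum of $W(\Pi,M)$ over implementations of $t$ levels.

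\subsection{The communication costs of recursive bilinear algorithms}\label{sec:results}

A \emph{weight} for a matrix with $q$ columns is a function $f:[q]\to[0,1]$ whose sum over every linearly independent set of columns is at most 1. A \emph{test} is a triple $z=(z^1,z^2,z^3)$ in which $z^i$ is a weight for $F_i$. Define three distortions $d_i(x,z)=-\log z^i(x)$, and for $\mu\ge0$ put
\begin{equation}\label{eq:R}
R(\mu)=\sup_P\ \inf\bigl\{I(X;Z)\ :\ X\sim P,\ \ \E\,d_i(X,Z)\le\mu\ \text{ for } i=1,2,3\bigr\}.
\end{equation}
Here $P$ is a distribution on $[q]$, $I$ is mutual information, and $Z$ is a random test jointly distributed with $X$. Random tests always take finitely many values. Also put
\[
\sigma=\sup_{\mu>0}\frac{\log q-R(\mu)}{\mu}.
\]
Both quantities are defined from the base case alone, without reference to its powers. All the theorems below refer to the base cases of Section~\ref{sec:bilinear} and the model of Section~\ref{sec:model}.

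\begin{theorem}\label{thm:main}
Fix a base case and $0<\mu\le\log N$. For $M=\lceil2^{\mu t}\rceil$,
\[
W(t,M)=2^{(\mu+R(\mu))t+o(t)},
\]
and the upper bound is attained with $O(q^t)$ steps. Further, $\sigma$ is finite, and $W(t,M)=\Omega(q^t/M^{\sigma-1})$ for all $M\le N^t$. For every $\eps>0$ there is $\gamma>0$ such that $W(t,M)=O(q^t/M^{\sigma-1-\eps})$ for all $M\le2^{\gamma t}$.
\end{theorem}

The same method describes what a single program can do for several memory sizes.

\begin{theorem}\label{thm:hier}
Fix a base case, $\log N\ge\mu_1>\dots>\mu_L>0$, and $0\le R_1\le\dots\le R_L$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eps>0$ and all large $t$, some implementation $\Pi$ of $t$ levels satisfies
\[
W\bigl(\Pi,\lceil2^{(\mu_\ell+\eps)t}\rceil\bigr)\le2^{(\mu_\ell+R_\ell+\eps)t}\qquad\text{for all }\ell\in[L].
\]
\item[(ii)] For every $\eps>0$ and every distribution $P$ on $[q]$, there are random tests $Z_1,\dots,Z_L$, jointly distributed with $X\sim P$, such that
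\[
I(X;Z_1,\dots,Z_\ell)\le R_\ell+\eps\quad\text{and}\quad\E\,d_i(X,Z_\ell)\le\mu_\ell+\eps\qquad\text{for all }\ell\text{ and }i.
\]
\end{enumerate}
\end{theorem}

Let $\rho=\log_Nq$. Ordinary recursion moves $\Theta(q^t/M^{\rho-1})$ words for $M\le N^t$ \cite[Section~2.3]{BDHLS12}. It is either optimal throughout this range or far from optimal throughout its interior.

\begin{theorem}\label{thm:criterion}
We always have $\sigma\ge\rho$. If $\sigma=\rho$, then ordinary recursion is optimal within a constant factor for all $M\le N^t$. If $\sigma>\rho$, then for every fixed $0<\mu<\log N$ it loses a factor $2^{\Omega(t)}$ at $M=\lceil2^{\mu t}\rceil$.

Suppose that exactly one of the three matrices has $N$ rows. Then $\sigma=\rho$ if and only if every set $S$ of columns of that matrix satisfies $|S|\le(\operatorname{rank}S)^\rho$.
\end{theorem}

A fast base case has $q<mnp\le N^{3/2}$, so $\rho<3/2<\log3$. Hence, when one of its three matrices is strictly the largest, three linearly dependent columns in that matrix are enough to make ordinary recursion polynomially suboptimal. For the algorithm of Hopcroft and Kerr \cite{HopK71} the better program is short and explicit.

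\begin{theorem}\label{thm:hk}
For $M\le18^{t/3}$, the Hopcroft--Kerr algorithm $\mnpq323{15}$ with $t$ levels has an implementation with $O(15^t)$ steps that moves
\[
O\left(\frac{15^t}{M^{\log_{18}45-1}}\right)
\]
words.
\end{theorem}

Here $\log_{18}45-1=0.317\ldots$, whereas the tight exponent for the usual CDAG is $\log_915-1=0.232\ldots$ \cite[Theorem~1]{BDHLS12}. There is no conflict, because our program has a different CDAG.

An implementation that is chosen without knowledge of $M$ is \emph{cache-oblivious}. Classical matrix multiplication and the usual CDAG of Strassen's algorithm each have one ordering that is optimal for all $M$ \cite{FLPR99,BDHS12}. Bilardi and Peserico \cite{BP01} constructed CDAGs with no such ordering. We find this behavior in a dense matrix multiplication algorithm, and no rearrangement of the additions removes it.

\begin{theorem}\label{thm:oblivious}
Over a field of characteristic zero, consider $2s$ levels of the Hopcroft--Kerr algorithm followed by classical multiplication of $2^s\times2^s$ blocks. Let $M_1=C\cdot81^s$ and $M_2=C\cdot4^s$, for a sufficiently large integer constant $C$. Some implementation moves $O(324^s)$ words with memory $M_1$, and another moves $O(900^s)$ words with memory $M_2$. However, every implementation $\Pi$ satisfies
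\[
\left(\frac{W(\Pi,M_1)}{324^s}\right)^{15}\cdot\frac{W(\Pi,M_2)}{900^s}=\Omega\bigl(2^{s/50}\bigr).
\]
In particular, $\Pi$ loses a factor $\Omega(2^{s/800})$ at one of the two memory sizes.
\end{theorem}

\subsection{Paper organization}

Section~\ref{sec:prelim} relates weights to ranks. Section~\ref{sec:rank} passes from programs to low-rank partitions and back. Section~\ref{sec:cover} proves Theorems~\ref{thm:main}--\ref{thm:criterion}, and Section~\ref{sec:examples} proves Theorems~\ref{thm:hk} and~\ref{thm:oblivious}. Section~\ref{sec:discussion} treats the parallel case and lists limitations. Appendix~\ref{app:hk} verifies the properties of the Hopcroft--Kerr algorithm that we use.

\section{Preliminaries}\label{sec:prelim}

For $S\subseteq[q]^t$, let $r_i(S)$ be the rank of $\{F_i(x):x\in S\}$. The set containing only the empty word has rank 1. Rank is subadditive under unions and multiplicative under Cartesian products. When only one matrix $F$ is involved we write $r(S)$.

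\subsection{Weights}

Let $f$ be a weight for $F$. Scan the columns in order of decreasing weight, and keep each one that is independent of those already kept. The result $B$ is a \emph{greedy basis}. For every threshold $\tau$ it contains a basis of $S_\tau=\{x:f(x)\ge\tau\}$.

\begin{lemma}\label{lem:norm}
For every weight $f$ and every seminorm on $\mathbb R^q$, we have $\|f\|\le\max_{S\ne\emptyset}\|1_S\|/r(S)$.
\end{lemma}

\begin{proof}
We have $f=\int_0^11_{S_\tau}\,d\tau$ and $\int_0^1r(S_\tau)\,d\tau=\int_0^1|B\cap S_\tau|\,d\tau=\sum_{x\in B}f(x)\le1$. Apply the triangle inequality.
\end{proof}

\subsection{Ranks in a tensor power}

The next two lemmas show that sets of large weight have low rank, and conversely.

\begin{lemma}\label{lem:ball}
Let $f_1,\dots,f_k$ be weights for $F$. The set of $x\in[q]^k$ with $\prod_sf_s(x_s)\ge1/D$ has rank at most $D$.
\end{lemma}

\begin{proof}
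Let $B_s$ be a greedy basis for $f_s$. The column $F(x_s)$ is a combination of columns of $B_s$ that have weight at least $f_s(x_s)$. So each column of the set is a combination of columns $F(y)$ with $y\in B_1\times\dots\times B_k$ and $\prod_sf_s(y_s)\ge1/D$. These products sum to at most 1 over $B_1\times\dots\times B_k$, so there are at most $D$ such $y$.
\end{proof}

For $S\subseteq[q]^t$ and a word $y$, let $S_y=\{w:yw\in S\}$. If $y$ is a proper prefix of a word of $S$, define
\[
z^i_{S,y}(x)=\frac{r_i(S_{yx})}{r_i(S_y)}\qquad(x\in[q]).
\]

\begin{lemma}\label{lem:slice}
Each $z_{S,y}$ is a test. For every $x\in S$ and every $i$,
\begin{equation}\label{eq:telescope}
\sum_{s=1}^td_i(x_s,z_{S,x_{<s}})=\log r_i(S).
\end{equation}
Consequently, if $\alpha_1,\alpha_2,\alpha_3\ge0$ and every test satisfies
\begin{equation}\label{eq:BL}
\sum_{x\in[q]}\ \prod_iz^i(x)^{\alpha_i}\le\Lambda,
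\end{equation}
then $|S|\le\Lambda^t\prod_ir_i(S)^{\alpha_i}$ for every nonempty $S\subseteq[q]^t$. (Factors with $\alpha_i=0$ are omitted.)
\end{lemma}

\begin{proof}
Let $V_x$ be the span of the columns indexed by $S_{yx}$. The span of the columns indexed by $S_y$ is $\sum_xF_i(x)\otimes V_x$. When $x$ ranges over an independent set $B$, this sum is direct. Hence $\sum_{x\in B}r_i(S_{yx})\le r_i(S_y)$, which proves the first claim. The sum in (\ref{eq:telescope}) telescopes. It follows that
\[
|S|\prod_ir_i(S)^{-\alpha_i}=\sum_{x\in S}\ \prod_{s=1}^t\prod_iz^i_{S,x_{<s}}(x_s)^{\alpha_i}.
\]
Sum over $x_t$, then over $x_{t-1}$, and so on, using (\ref{eq:BL}) each time. The result is at most $\Lambda^t$.
\end{proof}

\subsection{The rate--distortion function}

For nonempty $S\subseteq[q]$, let $z[S]$ be the test with components $1_S/r_i(S)$.

\begin{lemma}\label{lem:R}
The function $R$ is convex, nonincreasing and continuous, with $R(0)=\log q$ and $R(\log N)=0$. If (\ref{eq:BL}) holds for every test with $\Lambda=1$, then $\sigma\le\alpha_1+\alpha_2+\alpha_3$. In all cases, $\rho\le\sigma\le3\log q$.
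\end{lemma}

\begin{proof}
Monotonicity is immediate. For fixed $P$, mutual information is convex in the conditional law of $Z$, and the expected distortions are linear in it. So the infimum in (\ref{eq:R}) is convex in $\mu$, and hence so is $R$. Taking $Z=z[\{X\}]$ gives $R(0)\le\log q$. Taking the constant test $z[[q]]$ gives $R(\log N)=0$, and therefore $\sigma\ge\rho$.

Suppose that (\ref{eq:BL}) holds with $\Lambda=1$. Gibbs' inequality gives $H(X\mid Z)\le\sum_i\alpha_i\,\E\,d_i(X,Z)$. With $P$ uniform, this yields $R(\mu)\ge\log q-\mu\sum_i\alpha_i$.

Now let $z$ be any test and put $g=z^1z^2z^3$. By irredundancy, $g(x)+g(x')\le1$ whenever $x\ne x'$. So $g$ is a weight for a real $2\times q$ matrix with pairwise independent columns. Lemma~\ref{lem:norm}, applied to the $\ell_{\log q}$ norm, gives $\sum_xg(x)^{\log q}\le1$. Thus $R(\mu)\ge\log q-3\mu\log q$. This gives the bound on $\sigma$, the value $R(0)$, and continuity at 0. Continuity elsewhere follows from convexity.
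\end{proof}

\section{Communication Cost and Rank}\label{sec:rank}

A set $S\subseteq[q]^t$ has \emph{width} $\max_ir_i(S)$. The width of a partition is the largest width of a part.

\subsection{The partition argument}

The following argument is that of \cite{HK81,SDH21}. We include it because our model allows linear steps to be repeated.

\begin{lemma}\label{lem:segments}
The sequence of multiplications of an implementation $\Pi$ can be cut into at most $\lceil W(\Pi,M)/M\rceil$ intervals, each of width at most $2M$.
\end{lemma}

\begin{proof}
Cut an optimal execution into segments with $M$ transfers each, except that the last may have fewer. Let $S$ index the multiplications of one segment. Every form in $a$ that is used during the segment is a combination of values that were in fast memory at its start or were loaded during it. There are at most $2M$ such values, so $r_1(S)\le2M$. Likewise $r_2(S)\le2M$.

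For $r_3$, substitute $m_x=0$ for all $x\notin S$. Since each multiplication is performed once, all values of the third kind computed before the segment become zero. Every output is then a combination of values that were stored during the segment or were in fast memory at its end. There are at most $2M$ of these. After the substitution, the outputs are the rows of the submatrix of $F_3^{\otimes t}$ with columns $S$. Hence $r_3(S)\le2M$.
\end{proof}

\subsection{From partitions to implementations}

A partition of small width does not by itself give a good program, because the operands of its parts must also be computed cheaply. We arrange this by using parts that are Cartesian products.

Write $t=k_1+\dots+k_v$. A \emph{box} is a set $S=S_1\times\dots\times S_v$ with $\emptyset\ne S_j\subseteq[q]^{k_j}$. Its \emph{size} is $r_1(S)+r_2(S)+r_3(S)$. To \emph{split} a box is to partition one of its factors. A \emph{splitting tree} has root $[q]^t$, the children of each internal node come from one split, and the leaves are single words. A child is no larger in size than its parent, and the children together are at least as large as the parent. The \emph{footprint} of a node is the largest sum of sizes along a path from that node down to a leaf.

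\begin{lemma}\label{lem:tree}
A splitting tree defines an implementation $\Pi$. In it, a split of the $j$th factor takes $O(q^{k_j})$ linear steps per unit of the total size of the children.

Suppose that a set $\mathcal F$ of nodes partitions $[q]^t$, and that each of these nodes has footprint at most $M-3$. Then $W(\Pi,M)$ is at most a constant times the total size of the nodes of $\mathcal F$ and their ancestors. The constant depends only on $q$ and $\max_jk_j$.
\end{lemma}

\begin{proof}
For each $i$ and each nonempty $T\subseteq[q]^{k_j}$, fix a basis of the span of $\{F_i(x):x\in T\}$. Use the standard basis for the full set, and the column itself for a singleton. Tensor products of these bases give three bases for every box.

The task at a box $S$ is as follows. It receives $\langle\beta,a\rangle$ for every vector $\beta$ of its first basis, and $\langle\beta,b\rangle$ for every vector $\beta$ of its second basis. It returns the coordinates of $\sum_{x\in S}m_xF_3(x)$ in its third basis. At the root this is the whole computation, and at a leaf it is one multiplication.

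A child differs from its parent only in the $j$th factor. Therefore each basis vector of the child is a combination of at most $q^{k_j}$ basis vectors of the parent. So each input of the child is computed in $O(q^{k_j})$ steps, and each output of the child contributes to at most $q^{k_j}$ outputs of the parent. The program traverses the tree depth first. For each child it forms the inputs, makes the recursive call, and adds the results into the outputs of the parent.

At any time, only the inputs and outputs of nodes on the current path are needed. So the call at a node of $\mathcal F$ can load its inputs, run in fast memory, and store its outputs. Every step outside these calls costs at most three transfers.
\end{proof}

Ordinary recursion is the tree with all $k_j=1$ that splits the factors into singletons in order. Since $q>N$, the total size per depth grows geometrically, and there are $O(q^t)$ steps.

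\section{Covering Properties of Tensor Powers}\label{sec:cover}

Partitions $\mathcal P_1,\dots,\mathcal P_L$ are \emph{nested} if each one refines the one before it. We write $Z_{\le\ell}$ for $(Z_1,\dots,Z_\ell)$.

\subsection{Lower bounds on the number of parts}

\begin{lemma}\label{lem:converse}
Let $\mathcal P_1,\dots,\mathcal P_L$ be nested partitions of $[q]^t$, where $\mathcal P_\ell$ has at most $K_\ell$ parts and width at most $D_\ell$. For every distribution $P$ on $[q]$, there are random tests $Z_1,\dots,Z_L$, jointly distributed with $X\sim P$, such that for all $\ell$ and $i$,
\[
I(X;Z_{\le\ell})\le\frac{\log K_\ell}t,\qquad\E\,d_i(X,Z_\ell)\le\frac{\log D_\ell}t.
\]
In particular, a partition of width at most $D$ has at least $2^{tR((\log D)/t)}$ parts.
\end{lemma}

\begin{proof}
Draw $Y\in[q]^t$ with independent letters of law $P$. Let $S_\ell$ be the part of $\mathcal P_\ell$ that contains $Y$, and put $Z_{\ell,s}=z_{S_\ell,Y_{<s}}$. Since the partitions are nested, $Z_{1,s},\dots,Z_{\ell,s}$ are functions of $(S_\ell,Y_{<s})$. By independence of the letters and the chain rule,
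\[
\sum_sI(Y_s;Z_{1,s},\dots,Z_{\ell,s})\le\sum_sI(Y_s;S_\ell,Y_{<s})=\sum_sI(Y_s;S_\ell\mid Y_{<s})=I(Y;S_\ell)\le\log K_\ell.
\]
By (\ref{eq:telescope}), $\sum_sd_i(Y_s,Z_{\ell,s})=\log r_i(S_\ell)\le\log D_\ell$.

Now choose $s$ uniformly from $[t]$, independently of $Y$, and set $X=Y_s$ and $Z_\ell=Z_{\ell,s}$. The bound on the distortions follows. Since $X$ is independent of $s$, we have $I(X;Z_{\le\ell})\le I(X;Z_{\le\ell}\mid s)\le(\log K_\ell)/t$.
\end{proof}

\subsection{Matching partitions}

\begin{lemma}\label{lem:cover}
Assume condition (ii) of Theorem~\ref{thm:hier}. For every $\delta>0$ and all large $k$, there are nested partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[q]^k$ such that $\mathcal P_\ell$ has at most $2^{k(R_\ell+3\delta)}$ parts and width at most $2^{k(\mu_\ell+3\delta)}$.
\end{lemma}

\begin{proof}
We first reduce to a fixed finite set of tests. Put $\eta=(1-2^{-\delta})/q$. If $f$ is a weight, then so is $2^{-\delta}f+\eta$. Round its values down to multiples of $\eta$. The result is a positive weight that is at least $2^{-\delta}f$. Rounding tests in this way does not increase mutual information, and it adds at most $\delta$ to each distortion. The rounded tests lie in a finite set $\mathcal Z$ that does not depend on $P$ or $k$.

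The \emph{type} of a word is the empirical distribution of its letters. Fix a type $P$ of words in $[q]^k$. Condition (ii) and rounding give a law for $(X,Z_1,\dots,Z_L)$ on $[q]\times\mathcal Z^L$, with informations at most $R_\ell+\delta$ and expected distortions at most $\mu_\ell+2\delta$. Change each probability by at most $1/k$, keeping the marginal $P$, so that all probabilities become multiples of $1/k$. The alphabet is fixed and the distortions are bounded on it. Hence the informations and expected distortions change by $o(1)$ as $k\to\infty$, uniformly in $P$. From now on we use this modified law.

Let $\zeta_1,\dots,\zeta_\ell\in\mathcal Z^k$ be words whose joint type is the law of $Z_{\le\ell}$. Their \emph{shell} is the set of $x\in[q]^k$ such that the joint type of $(x,\zeta_1,\dots,\zeta_\ell)$ is the law of $(X,Z_{\le\ell})$. For $\ell=0$ the shell is the set of all words of type $P$. All shells of level $\ell$ have the same cardinality, and the standard estimate of multinomial coefficients \cite[Chapter~2]{CK11} shows that it is
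\[
A_\ell=2^{kH(X\mid Z_{\le\ell})-O(\log k)}.
\]
For $\ell\ge1$, every word $x$ of the shell satisfies $\sum_sd_i(x_s,\zeta_{\ell,s})=k\,\E\,d_i(X,Z_\ell)$. By Lemma~\ref{lem:ball}, the shell has width at most $2^{k(\mu_\ell+3\delta)}$ for large $k$.

A shell of level $\ell-1$ contains a shell of level $\ell$. The permutations of the $k$ positions that preserve $\zeta_1,\dots,\zeta_{\ell-1}$ act transitively on the larger shell. They map the smaller shell to other shells of level $\ell$ inside the larger one. A uniformly random image covers any given word with probability $A_\ell/A_{\ell-1}$. By a union bound, some $\lceil(1+k\ln q)A_{\ell-1}/A_\ell\rceil$ images cover the larger shell.

Apply this for $\ell=1,\dots,L$. At each level, assign every word to one covering shell inside the shell to which it was previously assigned. This gives nested partitions of the words of type $P$. The number of parts at level $\ell$ is at most
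\[
k^{O(1)}A_0/A_\ell\le k^{O(1)}2^{kI(X;Z_{\le\ell})}.
\]
There are at most $(k+1)^q$ types, and the lemma follows by taking the union over them.
\end{proof}

\subsection{The communication exponent}\label{sec:exponent}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Assume (i). For each $\ell$, Lemma~\ref{lem:segments} cuts the same sequence of multiplications into at most $\lceil2^{R_\ell t}\rceil$ intervals of width at most $4\cdot2^{(\mu_\ell+\eps)t}$. Let $\mathcal P_\ell$ be obtained by making all the cuts for the indices $1,\dots,\ell$. It has at most $2L\cdot2^{R_\ell t}$ parts and satisfies the same bound on width. These partitions are nested. Lemma~\ref{lem:converse} with $t$ large gives (ii), with $2\eps$ in place of $\eps$.

Assume (ii). Put $\delta=\eps/7$, and fix $k$ and partitions of $[q]^k$ as in Lemma~\ref{lem:cover}. Let $\mathcal P_{L+1}$ be the partition into singletons. Write $t=kv+u$ with $\sqrt t\le u<\sqrt t+k$. View $[q]^t$ as a box with $v$ long factors $[q]^k$ and $u$ short factors $[q]$.

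We build a splitting tree in phases. In phase $\ell=1,\dots,L+1$, we split the long factors according to $\mathcal P_\ell$, one factor after another. After phase $L+1$, we split the short factors by ordinary recursion. The tree has height $O(t)$.

At the end of phase $\ell\le L$ there are at most $2^{(R_\ell+3\delta)t}$ boxes. Each has size at most $3N^u2^{(\mu_\ell+3\delta)t}$. Since $N^u=2^{o(t)}$, each has footprint at most $2^{(\mu_\ell+\eps)t}-3$ for large $t$. The total size per depth is nondecreasing, so Lemma~\ref{lem:tree} bounds the communication by
\[
O\bigl(tN^u2^{(\mu_\ell+R_\ell+6\delta)t}\bigr)\le2^{(\mu_\ell+R_\ell+\eps)t}
\]
for large $t$. This proves (i).

We also record the number of steps. At the end of phase $L+1$ the total size is at most $3q^t(N/q)^u$. Hence all the phases together take $O(tq^t(N/q)^u)=o(q^t)$ steps. The short factors take $O(q^t)$ steps, with a constant that does not depend on $k$ or $\eps$.
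\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every input must be loaded and every output stored, so $W(t,M)\ge N^t$. For $M\le N^t$ we thus have $\lceil W(t,M)/M\rceil\le2W(t,M)/M$. Lemmas~\ref{lem:segments} and~\ref{lem:converse} give
\[
W(t,M)\ \ge\ \frac M2\,2^{tR(\log(2M)/t)}\ \ge\ \frac M2\cdot\frac{q^t}{(2M)^\sigma}.
\]
Together with Lemma~\ref{lem:R}, this proves both lower bounds and the finiteness of $\sigma$.

For the first upper bound, apply Theorem~\ref{thm:hier} with $L=1$, $\mu_1=\mu-\eps$ and $R_1=R(\mu-\eps)$. Condition (ii) holds by the definition of $R$. For large $t$ we obtain cost at most $2^{(\mu+R(\mu-\eps))t}$, with $O(q^t)$ steps. Let $\eps$ tend to 0 sufficiently slowly with $t$, and use the continuity of $R$.

For the second upper bound, choose $0<\gamma\le\log N$ with $\log q-R(\gamma)\ge(\sigma-\eps/2)\gamma$. The claim is trivial for bounded $M$. Otherwise, for $M\le2^{\gamma t}$, put $t_0=\lfloor(\log M)/\gamma\rfloor\le t$. Perform the top $t-t_0$ levels by ordinary recursion, which costs $O(q^{t-t_0}N^{t_0})$. Solve each of the $q^{t-t_0}$ subproblems optimally, at cost $W(t_0,M)\ge N^{t_0}$. By the first upper bound, the total is at most
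\[
q^t\,2^{-(\log q-R(\gamma)-\gamma)t_0+o(t_0)}=O(q^t/M^{\sigma-1-\eps}).\qedhere
\]
\end{proof}

\subsection{When ordinary recursion is optimal}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Lemma~\ref{lem:R} gives $\sigma\ge\rho$, and the case $\sigma=\rho$ follows from Theorem~\ref{thm:main}. The line $\log q-\rho\mu$ is the chord of the convex function $R$ over $[0,\log N]$. If $\sigma>\rho$, then $R$ is strictly below this chord at one interior point, and hence at all of them. Theorem~\ref{thm:main} then gives the factor $2^{\Omega(t)}$.

The definition of $R$ is symmetric in the three matrices, so we may assume $N=N_3>N_1,N_2$. Suppose that $|S|\le r_3(S)^\rho$ for all $S\subseteq[q]$. Lemma~\ref{lem:norm} gives $\sum_xz^3(x)^\rho\le1$ for every test, and so $\sigma\le\rho$ by Lemma~\ref{lem:R}.

Conversely, suppose that $\Delta=\log|S|-\rho\log r_3(S)$ is positive for some $S$. Choose $\theta>0$ so small that $\log N_i+\theta\log r_i(S)$ is largest at $i=3$. For a small $\alpha>0$, put $\mu=\alpha(\log N+\theta\log r_3(S))$.

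Consider first a distribution with $P(x)\ge1/(2q)$ for all $x$. If $\alpha(1+\theta)\le1/(2q)$, then $P$ is a mixture of the uniform law on $[q]$ with coefficient $\alpha$, the uniform law on $S$ with coefficient $\theta\alpha$, and point masses. Let $T$ be the support of the component from which $X$ is drawn, and let $Z=z[T]$. The three expected distortions are at most $\mu$, and
\[
I(X;Z)\le H(X)-\alpha\log q-\theta\alpha\log|S|\le\log q-\rho\mu-\theta\alpha\Delta.
\]
Every other distribution has entropy at most $\log q-\eta$, where $\eta>0$ depends only on $q$. For these, $Z=z[\{X\}]$ satisfies the same bounds once $\alpha$ is small enough. Thus $R(\mu)<\log q-\rho\mu$, and $\sigma>\rho$.
\end{proof}

\section{The Communication Costs of Some Rectangular Algorithms}\label{sec:examples}

\subsection{Bini's algorithm}

The approximate algorithm $\mnpq322{10}$ of Bini et al.\ \cite{BCRL79} is a base case over the field of rational functions in its parameter. In its disconnected encoding matrix, the first column is the sum of the second and third \cite[Appendix~A]{BDHLS12}. Table~1 of \cite{BDHLS12} lists a derived base case $\mnpq664{100}$, for which neither of the two bounds given there is marked as tight. Its matrix $F_1$ is strictly the largest and has that encoding matrix as a Kronecker factor, so it has three dependent columns. By Theorem~\ref{thm:criterion}, ordinary recursion is polynomially suboptimal for this base case.

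\subsection{The Hopcroft--Kerr algorithm}

Here $(N_1,N_2,N_3)=(6,6,9)$ and $q=15$. In the numbering of Appendix~\ref{app:hk}, each of the disjoint \emph{triples}
\[
\{4,5,10\},\qquad\{6,8,15\},\qquad\{11,13,14\}
\]
has $r_3=2$. When ordinary recursion reaches a subproblem that fits in fast memory, almost all of that memory holds output. Keeping the three calls of a triple together triples the work and the inputs, but only doubles the output. We do this until the inputs are as large as the output.

\begin{proof}[Proof of Theorem~\ref{thm:hk}]
We may assume $M\ge9$. Let $J$ be the largest integer with $6\cdot18^J\le M-3$. Then $J\le t/3$ and $18^J=\Theta(M)$.

Split the factors of $[15]^t$ in order, until $J$ unsplit factors remain. If the current box has fewer than $J$ factors that are triples, split the next factor into the three triples and the six remaining singletons. Otherwise split it into fifteen singletons. Let $\mathcal F$ be the resulting set of boxes. Below $\mathcal F$, first split the triples into singletons, and then the remaining factors.

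Consider a box whose factors are $j$ triples, $k$ full sets, and singletons. It contains $3^j15^k$ products, and its size is at most
\begin{equation}\label{eq:hksize}
2\cdot3^j6^k+2^j9^k.
\end{equation}
On $\mathcal F$ we have $j\le J$ and $k=J$, so (\ref{eq:hksize}) is at most $3\cdot18^J$. Each later split at least halves (\ref{eq:hksize}). Hence the footprints on $\mathcal F$ are at most $6\cdot18^J$.

Now fix $k\ge J$. The box at depth $t-k$ that contains a uniformly random product has $j=\min\{J,B\}$ triples, where $B$ is binomial with $t-k$ trials and success probability $3/5$. Therefore
\[
\E\,(2/3)^j\le(2/3)^J+\E\,(2/3)^B=(2/3)^J+(4/5)^{t-k}.
\]
Dividing (\ref{eq:hksize}) by the number of products in the box, we see that the total size at this depth is at most
\[
15^t\Bigl(2(2/5)^k+(3/5)^k\bigl((2/3)^J+(4/5)^{t-k}\bigr)\Bigr).
\]
The sum over $k\ge J$ is $15^t\cdot O\bigl((2/5)^J+(4/5)^t(3/4)^J\bigr)$. The first term dominates, because $t\ge3J$ and $(4/5)^3(3/4)<2/5$. By Lemma~\ref{lem:tree}, the cost is
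\[
O\bigl(15^t(2/5)^J\bigr)=O\bigl(15^t/M^{\log_{18}(5/2)}\bigr),
\]
and $\log_{18}(5/2)=\log_{18}45-1$.

The same sum bounds the number of steps above $\mathcal F$. Splitting the triples takes $O(J(3/5)^J15^t)$ steps, and the remaining splits take $O(15^t)$ steps.
\end{proof}

The proof depends only on the sum of the three ranks. It therefore also applies to the versions $\mnpq332{15}$ and $\mnpq233{15}$, in which the three matrices exchange roles.

\subsection{The Hopcroft--Kerr algorithm with a classical cutoff}

For the lower bound we need two inequalities for the Hopcroft--Kerr algorithm itself.

\begin{lemma}\label{lem:hkineq}
In characteristic zero, every $S\subseteq[15]^t$ satisfies
\[
\frac{|S|}{15^t}\le\left(\frac{r_3(S)}{9^t}\right)^{16/15}\qquad\text{and}\qquad|S|\le r_1(S)\,r_3(S)^{0.49}.
\]
Moreover, $\sigma\le1.49$.
\end{lemma}

\begin{proof}
Let $f$ be a weight for $F_1$ and $h$ a weight for $F_3$. The nine values in Fact~\ref{fact:dec} show that $|T|\le15(r_3(T)/9)^{16/15}$ for all $T\subseteq[15]$. (Apart from equality at rank 9, the closest cases are $3<3.01$ at rank 2 and $8<8.01$ at rank 5.) Lemma~\ref{lem:norm}, for the $\ell_{16/15}$ and $\ell_1$ norms, gives
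\[
\sum_xh(x)^{16/15}\le\frac{15}{9^{16/15}},\qquad\sum_xh(x)\le\frac53.
\]
The first claim now follows from Lemma~\ref{lem:slice}.

By Lemmas~\ref{lem:slice} and~\ref{lem:R}, the other two claims follow from $\sum_xf(x)h(x)^{0.49}\le1$. By Lemma~\ref{lem:norm}, it suffices to show that $\sum_{x\in T}h(x)^{0.49}\le r_1(T)$ for all $T$. This is clear if $|T|=r_1(T)$. In general, concavity gives
\[
\sum_{x\in T}h(x)^{0.49}\le|T|^{0.51}\Bigl(\sum_{x\in T}h(x)\Bigr)^{0.49}.
\]
We apply Fact~\ref{fact:enc} to the sets with $|T|>r_1(T)$. If $r_1(T)\le2$, then $|T|=3$ and $T$ is independent in $F_3$, so the right side is at most $3^{0.51}<2$. If $r_1(T)=3,4,5,6$, then $|T|\le5,9,14,15$, respectively. The right side is then at most $|T|^{0.51}(5/3)^{0.49}$, which is less than $2.92$, $3.94$, $4.94$, $5.12$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Index the products by $(y,j,g)$. Here $y\in[15]^{2s}$ is the Hopcroft--Kerr index, $j\in[2^s]$ is the classical summation index, and $g=(g_1,g_2)\in[2^s]^2$ is a position in an output block. In terms of the Hopcroft--Kerr matrices, the first and third columns of this product are $F_1(y)\otimes e_{g_1}\otimes e_j$ and $F_3(y)\otimes e_g$.

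\emph{Upper bounds.} With memory $M_1$, treat the $4^s$ values of $g$ one at a time. Each involves $72^s$ entries of each input and $81^s$ entries of the output. Its result is a sum of $2^s$ Hopcroft--Kerr products, which ordinary recursion computes within $O(81^s)$ words. The cost is $O(4^s81^s)=O(324^s)$. With memory $M_2$, run ordinary recursion on blocks, and multiply each of the $225^s$ pairs of blocks in fast memory. The cost is $O(225^s4^s)=O(900^s)$.

\emph{Lower bound.} The idea is that a long segment is efficient only if it touches few positions $g$, while a short segment is efficient only if it touches many.

Put $\lambda_1=W(\Pi,M_1)/324^s$ and $\lambda_2=W(\Pi,M_2)/900^s$, and let $K_\ell=\lceil W(\Pi,M_\ell)/M_\ell\rceil$. Since $W(\Pi,M_2)\ge W(\Pi,M_1)\ge324^s$, we have
\[
K_1=O(\lambda_14^s),\qquad K_2=O(\lambda_2225^s),\qquad K_1\le K_2.
\]
Apply Lemma~\ref{lem:segments} for both memory sizes. Let $X$ be a uniformly random product, and let $G$ be its position $g$. Let $A$ be the interval containing $X$ for memory $M_1$. Let $B$ be the interval containing $X$ after the cuts for both memories have been made. Then $B$ determines $A$, takes at most $2K_2$ values, and has width at most $2M_2$.

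Consider first a possible value $S$ of $A$, and put $\pi(S,g)=\Pr[A=S\mid G=g]$. The words $y$ that occur in $S$ with position $g$ form at least a fraction $\pi(S,g)$ of $[15]^{2s}$. By Lemma~\ref{lem:hkineq}, their third rank is at least $81^s\pi(S,g)^{15/16}$. Third ranks add over different positions, so
\[
\sum_g\pi(S,g)^{15/16}\le2M_1/81^s=2C.
\]
Gibbs' inequality now gives
\[
H(G\mid A)\le\log(2C)+\tfrac{15}{16}\,\E\log\frac1{\pi(A,G)}=\log(2C)+\tfrac{15}{16}H(A\mid G).
\]
Also, $H(A\mid G)=H(A)-H(G)+H(G\mid A)\le\log K_1-2s+H(G\mid A)$. Combining the two inequalities,
\begin{equation}\label{eq:few}
H(G\mid A)\le15\log\lambda_1+O(1).
\end{equation}

Next let $S$ be the set of products with given values of $B$ and $G$. Let $S_j$ be the set of words $y$ that occur in $S$ with summation index $j$. Then $r_1(S)=\sum_jr_1(S_j)$ and $r_3(S)\ge r_3(S_j)$. Lemma~\ref{lem:hkineq} gives
\[
|S|=\sum_j|S_j|\le r_1(S)\,r_3(S)^{0.49}\le(2M_2)^{1.49}.
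\]
Hence $H(X\mid B,G)\le2.98s+O(1)$. Using $H(G\mid B)\le H(G\mid A)$ and (\ref{eq:few}), we obtain
\begin{align*}
s\log225+3s=H(X)&=H(B)+H(G\mid B)+H(X\mid B,G)\\
&\le(\log\lambda_2+s\log225)+15\log\lambda_1+2.98s+O(1).
\end{align*}
Thus $\lambda_1^{15}\lambda_2=\Omega(2^{s/50})$, and so $\max\{\lambda_1,\lambda_2\}=\Omega(2^{s/800})$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

When each multiplication is performed once, the communication exponent of a recursive bilinear algorithm depends only on the linear dependencies among the columns of its three base matrices. The partition argument, applied to an optimal cover by low-rank sets, loses nothing in the exponent. Connectivity of the base graphs does not decide whether ordinary recursion is optimal: all three graphs of the Hopcroft--Kerr algorithm are connected.

\subsection{Limitations of the results}

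Our lower bounds do not allow a multiplication to be repeated. They concern the implementations of a given algorithm, and not all algorithms for a given problem. They also do not cover hybrids in which different subproblems at the same level use different base cases.

The general upper bound is tight only up to a factor $2^{o(t)}$, and it may need a large block length $k$. We do not know whether this factor can always be made polynomial in $t$. Finally, (\ref{eq:R}) is an optimization problem, and we have not solved it in closed form for Strassen's algorithm or for the Hopcroft--Kerr algorithm. For the latter, in characteristic zero, Theorems~\ref{thm:main} and~\ref{thm:hk} and Lemma~\ref{lem:hkineq} give $\log_{18}45\le\sigma\le1.49$. It is open whether Theorem~\ref{thm:hk} is optimal.

\subsection{Parallel case}

Suppose that the steps of an implementation are divided among $\mathsf p$ processors with unbounded local memories. Each processor starts with $O(1+N^t/\mathsf p)$ inputs and ends with $O(1+N^t/\mathsf p)$ outputs. The \emph{bandwidth cost} is the largest number of words sent and received by one processor.

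\begin{corollary}
Let $0<\mu<\log N$ satisfy $\mu+R(\mu)>\log N$, and let $\mathsf p=\lceil2^{R(\mu)t}\rceil$. The least bandwidth cost is $2^{\mu t+o(t)}$. It is attained with at most $2^{o(t)}q^t/\mathsf p$ multiplications per processor.
\end{corollary}

\begin{proof}
Fix $\mu'$ with $\max\{0,\log N-R(\mu)\}<\mu'<\mu$, and suppose that the cost is at most $2^{\mu't}$ for infinitely many $t$. The operands used by a processor are combinations of the values it starts with or receives. If the products of all other processors are set to zero, then every output is a combination of the values it sends and the outputs it keeps. So its products have width $O(2^{\mu't})$. Lemma~\ref{lem:converse} and continuity give $R(\mu')\le R(\mu)$. This is impossible, because $R$ is convex and $R(\mu)>0=R(\log N)$.

For the upper bound, take the partition of $[q]^k$ from Lemma~\ref{lem:cover} with $L=1$, $\mu_1=\mu$, $R_1=R(\mu)$ and $k\ge1/\delta$. Subdivide it so that no part has more than $\lceil q^k2^{-kR(\mu)}\rceil$ words. This adds at most $2^{kR(\mu)}$ parts. Build the tree of Section~\ref{sec:exponent}, and deal out the boxes at the end of phase 1 evenly. Each processor receives at most $2^{O(\delta t)}$ boxes and evaluates them locally. Each box has size at most $2^{(\mu+O(\delta))t}$ and at most $2^{O(\delta t)}q^t/\mathsf p$ products.

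At each earlier depth, distribute the coordinates evenly among the processors. By the proof of Lemma~\ref{lem:tree}, a coordinate interacts with $O(q^k)$ coordinates at the adjacent depths. So each of the $O(t)$ depths costs at most $2^{(\mu+O(\delta))t}$ words per processor. Let $\delta$ tend to 0 slowly.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BDHLS12} G.~Ballard, J.~Demmel, O.~Holtz, B.~Lipshitz, and O.~Schwartz. Graph expansion analysis for communication costs of fast rectangular matrix multiplication. arXiv:1209.2184, 2012.
\bibitem{BDHS12} G.~Ballard, J.~Demmel, O.~Holtz, and O.~Schwartz. Graph expansion and communication costs of fast matrix multiplication. \emph{J. ACM}, 59(6), 2012.
\bibitem{BD17} G.~Bilardi and L.~De~Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. In \emph{WADS}, 2017. arXiv:1605.02224.
\bibitem{BP01} G.~Bilardi and E.~Peserico. A characterization of temporal locality and its portability across memory hierarchies. In \emph{ICALP}, 2001.
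\bibitem{BCRL79} D.~Bini, M.~Capovani, F.~Romani, and G.~Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. \emph{Inform. Process. Lett.}, 8(5):234--235, 1979.
\bibitem{CDKSY13} M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon, and K.~Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068, 2013.
\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.
\bibitem{CKLMS90} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10(1):27--40, 1990.
\bibitem{DS19} L.~De~Stefani. The I/O complexity of hybrid algorithms for square matrix multiplication. arXiv:1904.12804, 2019.
\bibitem{EC91} W.~Equitz and T.~Cover. Successive refinement of information. \emph{IEEE Trans. Inform. Theory}, 37(2):269--275, 1991.
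\bibitem{FLPR99} M.~Frigo, C.~Leiserson, H.~Prokop, and S.~Ramachandran. Cache-oblivious algorithms. In \emph{FOCS}, 1999.
\bibitem{HK81} J.-W.~Hong and H.~T.~Kung. I/O complexity: The red-blue pebble game. In \emph{STOC}, 1981.
\bibitem{HopK71} J.~Hopcroft and L.~Kerr. On minimizing the number of multiplications necessary for matrix multiplication. \emph{SIAM J. Appl. Math.}, 20(1):30--36, 1971.
\bibitem{ITT04} D.~Irony, S.~Toledo, and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.}, 64(9):1017--1026, 2004.
\bibitem{JZS21} C.~Ju, Y.~Zhang, and E.~Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834, 2021.
\bibitem{KS20} E.~Karstadt and O.~Schwartz. Matrix multiplication, a little faster. \emph{J. ACM}, 67(1), 2020.
\bibitem{Rim94} B.~Rimoldi. Successive refinement of information: Characterization of the achievable rates. \emph{IEEE Trans. Inform. Theory}, 40(1):253--259, 1994.
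\bibitem{Scott15} J.~Scott. \emph{An I/O-Complexity Lower Bound for All Recursive Matrix Multiplication Algorithms by Path-Routing}. PhD thesis, University of California, Berkeley, 2015.
\bibitem{SHS15} J.~Scott, O.~Holtz, and O.~Schwartz. Matrix multiplication I/O-complexity by path routing. In \emph{SPAA}, 2015.
\bibitem{SDH21} E.~Solomonik, J.~Demmel, and T.~Hoefler. Communication lower bounds of bilinear algorithms for symmetric tensor contractions. arXiv:1707.04618, 2017.
\bibitem{Yates37} F.~Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.
\end{thebibliography}

\appendix
\section{Details of the Hopcroft--Kerr algorithm}\label{app:hk}

We number the products as in \cite[Appendix~A]{BDHLS12}:
\begin{align*}
m_1&=a_{12}(b_{11}+b_{21}), & m_9&=(a_{21}-a_{22})b_{22},\\
m_2&=(a_{11}-a_{12})b_{11}, & m_{10}&=(a_{12}+a_{22})(b_{21}+b_{22}),\\
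m_3&=a_{21}(b_{12}+b_{22}), & m_{11}&=(a_{32}-a_{22})(b_{13}+b_{23}-b_{12}-b_{22}),\\
m_4&=(a_{11}+a_{21})(b_{11}+b_{12}), & m_{12}&=a_{32}b_{23},\\
m_5&=(a_{12}+a_{21})(b_{11}-b_{22}), & m_{13}&=(a_{22}-a_{21}+a_{31}-a_{32})(b_{13}-b_{12}),\\
m_6&=(a_{31}-a_{11})(b_{13}+b_{23}-b_{11}-b_{21}), & m_{14}&=(a_{21}-a_{22}+a_{32})(b_{13}-b_{12}-b_{22}),\\
m_7&=a_{31}b_{13}, & m_{15}&=(a_{12}-a_{11}+a_{31}-a_{32})(b_{23}-b_{21}),\\
m_8&=(a_{12}-a_{11}+a_{31})(b_{11}+b_{21}-b_{23}).
\end{align*}
The product matrix is
\[
\begin{pmatrix}
m_1+m_2 & m_4-m_2-m_3-m_5 & m_1-m_6+m_7-m_8\\
m_5-m_1+m_9+m_{10} & m_3-m_9 & m_3-m_{11}+m_{12}+m_{14}\\
m_2+m_8+m_{12}+m_{15} & m_7-m_9-m_{13}-m_{14} & m_7+m_{12}
\end{pmatrix}.
\]
We call the indices $5$, $8$ and $14$ \emph{hubs}.

\subsection{The decoding matrix}

Write $w_x=F_3(x)$. From the matrix above we read off
\begin{align*}
w_{10}-w_4&=w_5, & w_6+w_{15}&=w_8, & w_{13}-w_{11}&=w_{14},\\
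w_2-w_1&=w_5+w_8, & w_3+w_9&=w_5+w_{14}, & w_{12}-w_7&=w_8+w_{14}.
\end{align*}
The first row gives the triples of Section~\ref{sec:examples}. The left sides involve six disjoint pairs of indices, so the six relations are independent. Since $F_3$ has rank 9, they span all relations among its columns.

\begin{fact}\label{fact:dec}
If $T\subseteq[15]$ has $r_3(T)=1,2,\dots,9$, then $|T|\le1,3,4,6,8,9,11,13,15$, respectively.
\end{fact}

\begin{proof}
Suppose that $T$ contains $j$ of the six pairs and $u$ of the hubs, and put $\nu=|T|-r_3(T)$. Regard the right sides of the corresponding $j$ relations as coefficient vectors on the three hubs, and let $d$ be the dimension of their span. A relation supported in $T$ is a combination of these $j$ relations that vanishes on the missing hubs. Hence $\nu\le j-\max\{0,d-u\}$. It follows that $|T|\ge2j+u\ge2\nu+d$, that is, $r_3(T)\ge\nu+d$.

No two of the six coefficient vectors are parallel, and no four are coplanar. Since $j\ge\nu$, we have $d\ge1$ if $\nu\ge1$, $d\ge2$ if $\nu\ge2$, and $d=3$ if $\nu\ge4$. So $\nu=1,\dots,6$ requires $r_3(T)\ge2,4,5,7,8,9$, respectively. This gives the claim.
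\end{proof}

\subsection{The first encoding matrix}

\begin{fact}\label{fact:enc}
In characteristic zero, if $T\subseteq[15]$ has $r_1(T)=1,2,\dots,6$, then $|T|\le1,3,5,9,14,15$, respectively. If $|T|=3$ and $r_1(T)=2$, then $r_3(T)=3$.
\end{fact}

\begin{proof}
Reduction modulo 2 does not increase rank, so we may bound $|T|$ over $\mathbb F_2$. Write each left factor as three symbols, one for each row of $a$. The symbols $\mathsf x,\mathsf y,\mathsf z$ stand for the first entry of the row, the second entry, and their sum. The fifteen columns become
\[
\begin{array}{ccccccccccccccc}
1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\
\mathsf{y00}&\mathsf{z00}&\mathsf{0x0}&\mathsf{xx0}&\mathsf{yx0}&\mathsf{x0x}&\mathsf{00x}&\mathsf{z0x}&\mathsf{0z0}&\mathsf{yy0}&\mathsf{0yy}&\mathsf{00y}&\mathsf{0zz}&\mathsf{0zy}&\mathsf{z0z}
\end{array}
\]
They are distinct and nonzero, which settles ranks 1 and 2. They span a space of dimension 6, which settles ranks 5 and 6. The \emph{lines}, meaning the sets of three columns with sum zero, are exactly
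\[
\begin{array}{lll}
\{5,1,3\},&\{5,2,4\},&\{5,9,10\},\\
\{8,2,7\},&\{8,1,6\},&\{8,12,15\},\\
\{14,9,12\},&\{14,3,11\},&\{14,7,13\}.
\end{array}
\]
No line contains one of the six pairs of the previous subsection, so every line is independent in $F_3$. Note also that every line contains exactly one hub.

Six nonzero vectors of $\mathbb F_2^3$ contain four lines, and each of the six vectors lies on two of them. If they were all columns, two would be hubs, and each of the other four would share a line with both hubs. But for any two hubs, only two columns share a line with both. This settles rank 3.

The space $\mathbb F_2^4$ has 35 lines, with seven through each nonzero vector. Five nonzero vectors contain at most two lines, so they meet at most $5\cdot7-\binom52+2=27$ lines. Hence any ten nonzero vectors contain at least eight lines. But any eight of our nine lines cover at least 14 columns. This settles rank 4.
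\end{proof}

\end{document}
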